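# A short convergence proof for the adaptive multilevel trust-region method of Ulbrich and Ziems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Ulbrich and Ziems for their adaptive multilevel trust-region method in PDE-constrained optimization. We use their hypotheses, which include a bounded control set, Hölder continuous derivatives, convergent discretizations and bounded model Hessians. We also make explicit a condition that their argument needs: if the minimal radius is zero, an accepted step that violates the gradient accuracy test must not reduce the radius. A one-dimensional example shows that the theorem is false if this condition is omitted. The proof compares discrete objective values at consecutive accepted steps and needs neither descent nor differentiability of the exact reduced objective. It also shows that the theorem remains true when the sufficient refinement test is deleted from the algorithm.

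**Mathematics Subject Classification:** 49M37, 49M25, 65K05

**Keywords:** Trust-region methods, PDE constraints, adaptive mesh refinement, global convergence

## 1. Introduction

In this paper we simplify the convergence analysis of the method of Ulbrich and Ziems [9] for problems of the form

$$\min_{y\in Y,\,u\in U} f(y,u)\qquad\text{s.t.}\qquad C(y,u)=0,\quad u\in U_{\rm ad}.\tag{1}$$

Here $C(y,u)=0$ is a partial differential equation for the state $y$, and $u$ is the control. The method builds on [10], [11]. It takes trust-region steps for a discretized reduced problem and refines the mesh whenever an accuracy test fails.

The main result [9, Thm. 4.5] concerns the sum of a criticality measure and the error estimators for state and adjoint. Under smoothness, boundedness and consistency assumptions, it asserts that this sum falls below every positive tolerance.

The difficulty is that the objective function changes with the mesh. In [9] this is handled by a sufficient refinement test and two separate summation arguments. If the mesh changes finitely often, the reductions of the last discrete objective are summed. Otherwise, the test is shown to imply a relative error bound, this bound yields descent of the exact objective, and the exact reductions are summed.

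For related algorithms, Kouri et al. [6], Baraldi and Kouri [2], Garreis and Ulbrich [4] and Antil et al. [1] likewise tie the error in the computed reduction to the predicted reduction. The underlying convergence proofs again pass through descent of the exact objective.

We show that the method of [9] does not need this step. If the criticality measure stays away from zero, every accepted step lowers the current discrete objective by a fixed amount. The change in value caused by all refinements between two accepted steps tends to zero. Thus the discrete values tend to $-\infty$, although they are bounded.

This observation replaces the analysis of the sufficient refinement test in [9, §3.1.6] and both summation arguments. We also avoid the generalized implicit function theorem behind [9, Prop. 2.2], since we never differentiate the exact reduced objective. No result of [9] is used in our proofs.

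The other ingredients are known. The lower bound for the radius is the classical argument of [3, §6.4], combined as in [9] with a gradient test going back to [5]. Our Lemma 4.2 is a variant of [9, Lemma 4.2]. The principle that a fixed decrease outweighs a small absolute error is familiar from consistent approximations [7] and from optimization with noise [8].

One correction to the statement in [9] is necessary. When the minimal radius is zero, the printed update rule allows the radius to shrink indefinitely on accepted steps whose gradient is never tested, and convergence can then fail. Condition (R) in Section 4 excludes this. It holds if the minimal radius is positive. It also holds if accepted steps never reduce the radius, which is how the method is described in [9, §3.1.1].

Section 2 contains the assumptions and their elementary consequences, and Section 3 states the algorithm. The theorem is proved in Section 4. Section 5 gives the counterexamples.

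**Notations.** Subscripts $y,u$ on $f$, $C$ and $l$ denote partial derivatives. Norms and inner products without a subscript are those of $U$, and $\nabla$ denotes a Riesz representative.

## 2. Optimality conditions and discretization

The hypotheses in this section are the parts of [9, Assumptions 2.1, 2.3 and 4.1] that we need.

**Assumption 2.1.** $U$ is a Hilbert space, $Y$ and $V$ are reflexive Banach spaces, and the Banach space $Y^+$ is continuously embedded in $Y$. The set $D=D_Y\times D_U$ is bounded, closed and convex in $Y^+\times U$, and $U_{\rm ad}\subset D_U$ is closed and convex. Continuity on $D$ refers to the norm of $Y\times U$.

- **A1** $f$ is $C^1$ on $Y\times U$, and $f'$ is Hölder continuous on $D$.
- **A2** For each $u\in D_U$ the equation $C(y,u)=0$ has a unique solution $S(u)\in D_Y$.
- **A3** $C:Y^+\times U\to V^*$ is $C^1$. For $x\in D$ its derivative extends to an operator $C'(x)\in L(Y\times U,V^*)$, which is Hölder continuous in $x\in D$. Each $C_y(x)\in L(Y,V^*)$ has a bounded inverse.

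### 2.1. Optimality conditions

Let $l(y,u,\lambda)=f(y,u)+\langle\lambda,C(y,u)\rangle_{V,V^*}$, and let $P$ be the projection onto $U_{\rm ad}$. Stationarity for (1) means

$$C(y,u)=0,\qquad l_y(y,u,\lambda)=0,\qquad P\big(u-\nabla_u l(y,u,\lambda)\big)=u.\tag{2}$$

For $x\in D$ the adjoint equation $l_y(x,\lambda)=0$ has the solution $\Lambda(x)=-C_y(x)^{-*}f_y(x)$. Since operator inversion is continuous, $\Lambda$ is continuous on $D$.

For $x=(S(u),u)$ we put $T(u)=-C_y(x)^{-1}C_u(x)$. This operator is written $S'(u)$ in [9]. The definitions give

$$l_u(x,\Lambda(x))=f_u(x)+f_y(x)T(u).\tag{3}$$

### 2.2. Discretized problem

A mesh $h$ provides finite-dimensional spaces $Y_h\subset Y^+$, $U_h\subset U$ and $V_h\subset V$. It also provides a nonempty closed convex set $U^h_{\rm ad}\subset U_h\cap U_{\rm ad}$ with projection $P_h$, and solvers

$$S^h:U_h\cap D_U\to Y_h\cap D_Y,\qquad \Lambda^h:D\cap(Y_h\times U_h)\to V_h$$

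for the state and adjoint equations. The spaces and admissible sets are nested under refinement.

From now on $h$ ranges over the meshes of one run of the algorithm. If there are infinitely many, $h\searrow0$ denotes the limit along them. As in the proofs of [9], the refinement procedure is assumed to be such that infinitely many refinements give a convergent discretization, in the following sense.

**Assumption 2.2.**

- **D1** $S^h$ is $C^1$, and $(S^h)':U_h\cap D_U\to L(U_h,Y)$ is Hölder continuous with exponent and constant independent of $h$.
- **D2** If $h\searrow0$, then for any $x_h=(y_h,u_h)\in D\cap(Y_h\times U_h)$ and any bounded sequence $v_h\in U_h$, the following quantities tend to zero:
$$\|S^h(u_h)-S(u_h)\|_Y,\qquad \|(S^h)'(u_h)-T(u_h)\|_{L(U_h,Y)},$$
$$\|\Lambda^h(x_h)-\Lambda(x_h)\|_V,\qquad \|P_h(v_h)-P(v_h)\|.$$
- **D3** There are estimators $\eta_y=\eta^h_y(u_h)\ge0$ and $\eta_\lambda=\eta_\lambda^h(x_h)\ge0$ that tend to zero in the situation of D2. With a fixed constant $c$ they bound either the residuals,
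$$\|C(S^h(u_h),u_h)\|_{V^*}\le c\eta_y,\qquad \|l_y(x_h,\Lambda^h(x_h))\|_{Y^*}\le c\eta_\lambda,$$
or the errors,
$$\|S^h(u_h)-S(u_h)\|_Y\le c\eta_y,\qquad \|\Lambda^h(x_h)-\Lambda(x_h)\|_V\le c\eta_\lambda.$$

The exact and discrete reduced objectives are

$$J(u)=f(S(u),u),\qquad J_h(u)=f(S^h(u),u).$$

In place of $\nabla J_h(u)\in U_h$, the algorithm uses the Riesz representative $g_h(u)\in U_h$ of $l_u(x_h,\Lambda^h(x_h))|_{U_h}$, where $x_h=(S^h(u),u)$.

**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) The functions $J_h$ are uniformly bounded, and $\nabla J_h$ is Hölder continuous on $U_h\cap D_U$ with an exponent $\gamma\in(0,1]$ and a constant $L$ independent of $h$.*

*(ii) If $h\searrow0$, then $e_h:=\sup_{U_h\cap D_U}|J_h-J|\to0$.*

*(iii) If $h\searrow0$ and $u$ is a fixed discrete admissible control, then $g_h(u)$ is bounded and $\|\nabla J_h(u)-g_h(u)\|\to0$.*

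*Proof.* A Hölder continuous map on a bounded set is bounded. Hence $f'$ is bounded on the convex set $D$, and $f$ is Lipschitz continuous and bounded there. This bounds $J_h$. It also gives (ii), by applying D2 to controls at which $|J_h-J|\ge e_h/2$.

At a fixed control of the initial mesh, $(S^h)'$ is bounded in $h$. This is trivial for finitely many meshes and follows from D2 otherwise. By D1, $(S^h)'$ is then uniformly bounded on $U_h\cap D_U$, so $S^h$ is uniformly Lipschitz continuous. Thus all maps in

$$J_h'(u)=f_u(x_h)+f_y(x_h)(S^h)'(u),\qquad x_h=(S^h(u),u),\tag{4}$$

are bounded and Hölder continuous in $u$, uniformly in $h$. This proves (i).

For fixed $u$, D2 gives $x_h\to x=(S(u),u)$ and $\Lambda^h(x_h)\to\Lambda(x)$. Therefore $l_u(x_h,\Lambda^h(x_h))$ converges in $U^*$ to the left side of (3). By (4) and D2, the distance in $U_h^*$ from $J_h'(u)$ to the right side of (3) tends to zero. This proves (iii). ∎

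## 3. The adaptive multilevel trust-region algorithm

### 3.1. Components of the algorithm

Fix a tolerance $\varepsilon_{\rm tol}\ge0$, a minimal radius $\Delta_{\min}\ge0$, positive constants $c_y,c_\lambda,c_u,\kappa_1,\kappa_2,\kappa_3,\xi$, and parameters

$$0<\eta_1<\eta_2<1,\qquad 0<\alpha_0\le\alpha_1<1<\alpha_2.$$

Let $h$, $u\in U_{\rm ad}^h$ and $\Delta>0$ be the current mesh, control and radius.

**Refinement criteria.** One computes $y=S^h(u)$, $\lambda=\Lambda^h(y,u)$, $g=g_h(u)$, the estimators $\eta_y,\eta_\lambda$, and

$$\chi=\|P_h(u-g)-u\|,\qquad \eta_u=\|P(u-g)-P_h(u-g)\|,\qquad r=\chi+\eta_y+\eta_\lambda.$$

Here $\chi$ is the criticality measure. A step is attempted only if

$$\eta_y\le c_y\chi,\qquad \eta_\lambda\le c_\lambda\chi,\qquad \eta_u\le c_u\chi.\tag{5}$$

**Trial steps.** Given a model Hessian $H\in L(U,U^*)$, a trial step $s$ satisfies $u+s\in U^h_{\rm ad}$, $\|s\|\le\Delta$ and

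$$\mathrm{pred}:=-(g,s)-\tfrac12\langle s,Hs\rangle\ \ge\ \kappa_1\chi\min\{\kappa_2\chi,\kappa_3\Delta\}.\tag{6}$$

We set $\mathrm{ared}=J_h(u)-J_h(u+s)$ and $\rho=\mathrm{ared}/\mathrm{pred}$.

**Gradient accuracy.** A step may be rejected only if

$$|(\nabla J_h(u)-g,s)|\le\xi\min\{\chi,\Delta\}\|s\|.\tag{7}$$

**Sufficient refinement.** A step may be accepted only if

$$\mathrm{ared}\ge\tau_h(u,s).\tag{8}$$

We require only that the threshold $\tau_h$, evaluated at trial steps, tends to zero as $h\searrow0$. This covers both versions in [9, (23), (26)]:

- a constant multiple of $(J-J_h)(u+s)-(J-J_h)(u)$, which tends to zero by Proposition 2.3(ii);
- a constant multiple of $\beta^h(u,s)^\omega$, where $0<\omega<1$ and $\beta^h$ is an estimator that is assumed there to tend to zero.

It also covers $\tau_h=0$, which amounts to deleting the test.

**Radius update.** The new radius is chosen in

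$$\begin{cases}[\alpha_0\Delta,\ \alpha_1\Delta]&\text{if }\rho<\eta_1,\\ [\max\{\Delta_{\min},\alpha_1\Delta\},\ \max\{\Delta_{\min},\Delta\}]&\text{if }\eta_1\le\rho<\eta_2,\\ [\max\{\Delta_{\min},\Delta\},\ \max\{\Delta_{\min},\alpha_2\Delta\}]&\text{if }\rho\ge\eta_2.\end{cases}\tag{9}$$

### 3.2. Statement of the algorithm

The following is [9, Algorithm 3.3], written without the jumps that avoid recomputing known quantities.

**Algorithm 3.1.**

- **S0** Choose a mesh $h$, a control $u_0\in U_{\rm ad}^h$ and a positive radius $\Delta_0\ge\Delta_{\min}$. Set $k=0$.
- **S1** With $u=u_k$ and $\Delta=\Delta_k$, compute $y,\lambda,g,\chi,\eta_y,\eta_\lambda,\eta_u$ and $r$. If $r\le\varepsilon_{\rm tol}$, stop.
- **S2** If (5) fails, refine the mesh and go to S1.
- **S3** Compute a trial step $s$ and the ratio $\rho$.
- **S4** If $\rho\ge\eta_1$ and (8) holds, *accept* the step: $u_{k+1}=u_k+s$. If $\rho<\eta_1$ and (7) holds, *reject* it: $u_{k+1}=u_k$. In the remaining cases refine the mesh and go to S1.
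- **S5** Choose $\Delta_{k+1}$ by (9), increase $k$ by one and go to S1.

Iteration $k$ *ends* when it reaches S5, and a subscript $k$ denotes values at that moment. Whenever S3 is reached, we have

$$0<r\le(1+c_y+c_\lambda)\chi.\tag{10}$$

Hence $\chi>0$ and $\mathrm{pred}>0$, so $\rho$ is defined.

## 4. Convergence analysis

**Assumption 4.1.** Assumptions 2.1 and 2.2 hold, the threshold $\tau_h$ tends to zero as in Section 3.1, and all model Hessians satisfy $\|H\|_{L(U,U^*)}\le M$. Moreover:

**(R)** If $\Delta_{\min}=0$, then $\Delta_{k+1}\ge\Delta_k$ after every accepted step that violates (7).

Condition (R) is not listed in [9]. Without it, the lower bound on the radius used there fails, and so does the theorem (Example 5.1).

### 4.1. Refinement within one iteration

**Lemma 4.2.** *Let Assumption 4.1 hold. If one iteration refines the mesh infinitely often, then $r\to0$ and $\eta_u\to0$ along these refinements.*

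*Proof.* The control $u$ and the radius $\Delta$ are fixed, and $h\searrow0$. By D2, D3 and Proposition 2.3(iii), the quantities $\eta_y$, $\eta_\lambda$, $\eta_u$ and $\|\nabla J_h(u)-g\|$ tend to zero, as does $\tau_h$.

Let $\varepsilon>0$. If $\chi\ge\varepsilon$ on a sufficiently fine mesh, then (5) and (7) hold there, and $\rho\ge\eta_1$ implies

$$\mathrm{ared}\ge\eta_1\kappa_1\varepsilon\min\{\kappa_2\varepsilon,\kappa_3\Delta\}\ge\tau_h.$$

The iteration would therefore end. Hence $\chi<\varepsilon$ on all sufficiently fine meshes. ∎

### 4.2. Global convergence result

**Theorem 4.3.** *Let Assumption 4.1, including (R), hold. If $\varepsilon_{\rm tol}>0$, Algorithm 3.1 stops after finitely many iterations and refinements. If $\varepsilon_{\rm tol}=0$ and the algorithm does not stop, then one of the following holds:*

*(a) every iteration ends, and $\displaystyle\liminf_{k\to\infty}\,(\chi_k+\eta_{y,k}+\eta_{\lambda,k})=0$;*

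*(b) one iteration refines infinitely often, and $\chi+\eta_y+\eta_\lambda\to0$ along these refinements.*

Alternative (b) is not displayed separately in [9]. It is the form that the conclusion takes when the counter $k$ stops increasing, which can happen (Example 5.1).

*Proof.* We show, for any $\varepsilon_{\rm tol}\ge0$, that a run which does not stop satisfies (a) or (b). Since $r>\varepsilon_{\rm tol}$ throughout such a run, this also proves the first assertion.

By Lemma 4.2 we may assume that every iteration ends. Suppose that (a) fails. By (10) there is $\varepsilon>0$ with $\chi_k\ge\varepsilon$ for all $k$.

*The radius stays away from zero.* Consider an iteration in which $\rho_k<\eta_2$ and (7) holds. By (6), (7) and Proposition 2.3(i),

$$\begin{aligned}(1-\eta_2)\kappa_1\varepsilon\min\{\kappa_2\varepsilon,\kappa_3\Delta_k\}&\le\mathrm{pred}_k-\mathrm{ared}_k\\&=J_{h_k}(u_k+s_k)-J_{h_k}(u_k)-(g_k,s_k)-\tfrac12\langle s_k,H_ks_k\rangle\\&\le L\Delta_k^{1+\gamma}+(\xi+M/2)\Delta_k^2.\end{aligned}$$

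This forces $\Delta_k\ge\Delta'$ for some $\Delta'>0$ independent of $k$, and so $\Delta_{k+1}\ge\alpha_0\Delta'$. In every other iteration the step is accepted, and (9) and (R) give $\Delta_{k+1}\ge\Delta_k$ or $\Delta_{k+1}\ge\Delta_{\min}>0$. By induction, $\inf_k\Delta_k>0$.

*The discrete values tend to $-\infty$.* Each rejection multiplies the radius by at most $\alpha_1<1$, so infinitely many steps are accepted. By (6), they all satisfy $\mathrm{ared}_k\ge\delta$ for a fixed $\delta>0$. Let $k<m$ be consecutive accepted iterations. Then $u_m=u_k+s_k$, and therefore

$$J_{h_m}(u_m)\le J_{h_k}(u_k)-\delta+\big(J_{h_m}-J_{h_k}\big)(u_m).\tag{11}$$

The last term tends to zero as $k\to\infty$. Indeed, it vanishes once the mesh no longer changes, and otherwise its modulus is at most $e_{h_m}+e_{h_k}\to0$ by Proposition 2.3(ii). Thus $J_{h_k}(u_k)$ eventually drops by at least $\delta/2$ from each accepted iteration to the next. This contradicts Proposition 2.3(i). ∎

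As in [9, Cor. 4.6], the bounds in D3 turn the theorem into a statement about residuals. Put

$$R=\|C(y,u)\|_{V^*}+\|l_y(y,u,\lambda)\|_{Y^*}+\|P(u-g)-u\|.$$

**Corollary 4.4.** *Let Assumption 4.1 hold and let $\varepsilon_{\rm tol}=0$. In case (a) we have $\liminf_kR_k=0$, and in case (b) we have $R\to0$. If the algorithm stops at a point where (5) holds, then $R=0$ there. Whenever $\nabla_ul(y,u,\lambda)\in U_h$, the number $R$ is the residual of the optimality system (2).*

*Proof.* By A3, $K=\sup_D\|C_y\|_{L(Y,V^*)}$ is finite. The mean value inequality and the identity $l_y(y,u,\lambda)=C_y(y,u)^*(\lambda-\Lambda(y,u))$ give

$$\|C(y,u)\|_{V^*}\le K\|y-S(u)\|_Y,\qquad \|l_y(y,u,\lambda)\|_{Y^*}\le K\|\lambda-\Lambda(y,u)\|_V.$$

Also $\|P(u-g)-u\|\le\chi+\eta_u$. Hence either version of D3 yields $R\le c'r+\eta_u$ with a fixed constant $c'$. Under (5) we have $\eta_u\le c_ur$, and in case (b) we have $\eta_u\to0$ by Lemma 4.2. The assertions on the size of $R$ now follow from Theorem 4.3 and the stopping test. Finally, $g$ is the orthogonal projection of $\nabla_ul$ onto $U_h$, which gives the last assertion. ∎

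**Remark 4.5.** The proof of [9, Cor. 4.6] also uses (5) at termination, and it identifies $g$ with $\nabla_ul$. Example 5.2 shows that this identification cannot simply be omitted.

It can be avoided by redefining $\eta_u=\|P(u-\nabla_ul)-P_h(u-g)\|$, provided the spaces $U_h$ become dense as $h\searrow0$, which [9] assumes. Indeed, at a fixed control $\nabla_ul$ converges in $U$ by the proof of Proposition 2.3(iii), so $\|\nabla_ul-g\|\to0$. Lemma 4.2 and Theorem 4.3 then remain valid, and Corollary 4.4 holds with $\nabla_ul$ in place of $g$ in $R$.

## 5. Examples

**Example 5.1 (failure without (R)).** Let all continuous and discrete spaces be $\mathbb R$, and let

$$U_{\rm ad}=U^h_{\rm ad}=D_U=D_Y=[-4,4],\qquad f(y,u)=y,\qquad C(y,u)=y-u.$$

On the meshes $h=1,\frac12,\frac14,\dots$ take $S^h(u)=u$, $\Lambda^h=-1-h$, $\eta_y=0$ and $\eta_\lambda=h$. Assumptions 2.1 and 2.2 hold, as do all assumptions of [9]. We have $J_h(u)=J(u)=u$ and $g=1+h$. Choose

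$$H=0,\quad \Delta_{\min}=0,\quad \eta_1=\tfrac14,\quad \eta_2=\tfrac34,\quad \alpha_0=\alpha_1=\tfrac12,\quad \alpha_2=2,$$

and set the constants in (5)–(7) equal to one. Start with $h=1$, $u_0=0$ and $\Delta_0=1$.

On this mesh every $u\in[-2,0]$ has $\chi=2$, $\eta_u=0$ and $r=3$, so (5) holds. For $\Delta\le1$ the step $s=-\Delta$ is admissible and satisfies (6), with $\mathrm{pred}=2\Delta$, $\mathrm{ared}=\Delta$ and $\rho=\frac12$. Both versions of (8) from [9] hold: the first threshold is zero, and for the second we may take $\tau_h=(hs^2)^{1/2}$.

The step is thus accepted, and (9) permits halving the radius. This gives a run without refinements in which

$$\Delta_k=2^{-k},\qquad u_k=-2+2^{1-k},\qquad r_k=3\quad\text{for all }k.$$

For $\varepsilon_{\rm tol}<3$ the algorithm never stops, and the controls converge to the nonstationary point $-2$.

If we start instead at the minimizer $u_0=-4$ with $\varepsilon_{\rm tol}=0$, then $\chi=0<\eta_\lambda$ on every mesh. So alternative (b) of Theorem 4.3 does occur.

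**Example 5.2 (a gradient outside $U_h$).** Let $Y=V=\mathbb R$, $U=\mathbb R^2$, $U_{\rm ad}=[-1,1]^2$ and $C(y,u)=y$, and let $f(y,u)$ be the second coordinate of $u$. Use exact solvers, zero estimators and $U_{\rm ad}^h=U_{\rm ad}\cap U_h$. Take $U_h=\mathbb R\times\{0\}$ on the initial mesh and $U_h=U$ on finer ones. At the initial control $0$ we have $g=0$ and $r=\eta_u=0$. The algorithm stops with (5) satisfied, although $0$ is not stationary.

## 6. Conclusions

Under the hypotheses of [9] and condition (R), global convergence follows from consistency at a fixed control, the classical lower bound on the radius, and inequality (11). The errors in the objective values need only tend to zero uniformly under refinement. They need not be summable or small relative to the predicted reduction. The sufficient refinement test may still be useful for enforcing descent of the exact objective, but the convergence theorem does not depend on it.

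## References

[1] H. Antil, R. J. Baraldi, R. Khandelwal, and D. P. Kouri. An online adaptive finite-element method for nonsmooth PDE-constrained optimization. arXiv:2604.24065, 2026.

[2] R. J. Baraldi and D. P. Kouri. A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. *Math. Program.*, 201:559–598, 2023.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[4] S. Garreis and M. Ulbrich. An inexact trust-region algorithm for constrained problems in Hilbert space and its application to the adaptive solution of optimal control problems with PDEs. Preprint, 2019; arXiv:2612.16978, 2026.

[5] M. Heinkenschloss and L. N. Vicente. Analysis of inexact trust-region SQP algorithms. *SIAM J. Optim.*, 12(2):283–302, 2001/02.

[6] D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders. Inexact objective function evaluations in a trust-region algorithm for PDE-constrained optimization under uncertainty. *SIAM J. Sci. Comput.*, 36(6):A3011–A3029, 2014.

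[7] O. Pironneau and E. Polak. Consistent approximations and approximate functions and gradients in optimal control. *SIAM J. Control Optim.*, 41(2):487–510, 2002.

[8] S. Sun and J. Nocedal. A trust region method for noisy unconstrained optimization. *Math. Program.*, 202:445–472, 2023.

[9] S. Ulbrich and J. C. Ziems. Adaptive multilevel trust-region methods for time-dependent PDE-constrained optimization. *Portugal. Math.*, 74(1):37–67, 2017.

[10] J. C. Ziems. Adaptive multilevel inexact SQP-methods for PDE-constrained optimization with control constraints. *SIAM J. Optim.*, 23(2):1257–1283, 2013.

[11] J. C. Ziems and S. Ulbrich. Adaptive multilevel inexact SQP methods for PDE-constrained optimization. *SIAM J. Optim.*, 21(1):1–40, 2011.
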